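# Generalization of Maximum Likelihood in Unidentifiable Neural Networks: Overfitting as Automatic Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a three-layer network with unbounded weights has redundant hidden units, its likelihood ratio diverges. This is usually read as a sign of poor generalization. This paper studies what the maximum likelihood estimator (MLE) learns in that case. We assume Gaussian noise, a fixed network size, and an input density bounded above and below on a convex body, and we measure the error by a truncated $L^p$ distance with $1\le p<2$. For Gaussian RBF networks with any number of redundant units, MLE is asymptotically equivalent to the efficient estimator that knows the true size. The same holds for tanh perceptrons with one redundant unit. With $m$ redundant tanh units the error is still $O_p(n^{-1/2})$, and these units leave behind at most $\lfloor m/2\rfloor$ step functions. A fixed bound on the steepness of the units destroys the equivalence. For RBF networks on a cube we also treat almost redundant units, and prove that the unpenalized MLE performs model selection with a penalty of $\log n$ per unit, to leading order.

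**Keywords:** Neural network, Maximum likelihood estimation, Unidentifiability, Generalization error, Implicit regularization

## 1 Introduction

A network with more hidden units than its target needs has no unique true parameter, and the usual asymptotic theory does not say what the surplus units learn. For example, take

$$\varphi(x)=b_0+b_1s(x;w_1)+b_2s(x;w_2)$$

and a target that needs one unit. The second unit can share the work of the first, add a small smooth term, or become very steep and fit the noise in a small region. Fukumizu ([8], [9]) studied the last possibility through locally conic models ([5]). Extending an argument of Hartigan ([13]), he proved that the likelihood ratio diverges if a sequence of unit tangent vectors tends to zero in probability. He proposed a regularizer against this overfitting, and left the generalization error as an open problem.

Most later theory assumes a bounded parameter set, which excludes this divergence in the usual networks ([15], [16], [19], [22]; see also [1]). For unbounded weights the closest results concern pure noise. Hagiwara ([11]) bounded the squared error at the training inputs from below. Hagiwara and Fukumizu ([12]) showed that a single fitted Gaussian unit becomes extremely narrow.

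This paper shows that the divergence protects the rest of the fit. The first two uses of a redundant unit earn a bounded amount of likelihood, and the third earns an unbounded amount. MLE therefore spends every redundant unit on the noise. Under Gaussian noise, for fixed network size and inputs on a convex body, we deduce that the truncated $L^p$ error, $p<2$, has order $n^{-1/2}$ with no logarithm. For RBF networks, and for perceptrons with one redundant unit, its limit law is that of the correctly sized model (Theorem 3). For RBF networks on a cube, the likelihood that a unit can earn from the noise acts as a model selection penalty (Theorem 4).

There are two difficulties. The fitted noise has a diverging norm, so asymptotic orthogonality does not suffice to separate it from the signal. Also, units can cancel each other to any degree, since no weight is bounded. Sections 3 and 4 deal with these in turn.

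## 2 Networks and Their Errors

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $Q$ have a density on $\mathcal X$ lying between two positive constants. We observe $Y_i=f(X_i)+\varepsilon_i$, $1\le i\le n$, with independent $X_i\sim Q$ and $\varepsilon_i\sim N(0,1)$. For fixed $H$, the model $\mathcal F_H$ consists of all functions

$$\varphi(x)=b_0+\sum_{j=1}^Hb_js(x;w_j).$$

We consider two kinds of units, each with a *steepness* $A(w)$:

- MLP: $s=\tanh(a^Tx+\gamma)$, with $A(w)=1+|a|$.
- RBF: $s=\exp(-\lambda|x-\mu|^2)$, $\lambda>0$, with $A(w)=1+\lambda+\lambda|\mu|$.

The subclass with all steepnesses at most $A$ is $\mathcal F_H(A)$.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to the empirical distribution $Q_n$ of the inputs, and $\|g\|_{\mathcal X}=\sup_{\mathcal X}|g|$. With $e=\sqrt n\,\varepsilon$, the likelihood ratio is

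$$L_n(\varphi)=\ell(\sqrt n(\varphi-f)),\qquad \ell(h)=\langle e,h\rangle-\tfrac12\|h\|_2^2 .$$

Its supremum need not be attained, so *MLE* means any $\hat\varphi\in\mathcal F_H$ with $L_n(\hat\varphi)\ge\sup_{\mathcal F_H}L_n-o_p(1)$. We fix $1\le p<2$ and measure errors by

$$d_p(g)=\|g\|_p+\Big(\int\min(|g|,1)^p\,dQ\Big)^{1/p}.$$

The second term is the error at a new input. It is truncated because the likelihood does not control the height of a spike between the training inputs.

Let $\mathcal G$ consist of the linear combinations of at most $N$ functions, each a constant, a unit, a first parameter derivative of a unit, or the indicator of a half-space. Here $N$ is fixed and large. This family is definable in the real exponential field, which is o-minimal ([23]). We use two consequences ([20]): a definable family of sets has finite VC dimension, and its members have a bounded number of connected components. The following hold uniformly over $g,g'\in\mathcal G$.

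**(P1)** With probability tending to one, every set $E=\{t\le|g|\le t'\}$, $t'\le\infty$, satisfies $Q_n(E)\le2Q(E)+C\log n/n$, and also the inequality with $Q$ and $Q_n$ interchanged.

**(P2)** $\langle g,g'\rangle-\int gg'\,dQ=o_p(1)$ for $\|g\|_{\mathcal X},\|g'\|_{\mathcal X}\le1$.

**(P3)** $|\langle e,g\rangle|\le O_p(1)\,\|g\|_2\{1+\log(\|g\|_\infty/\|g\|_2)\}^{1/2}$.

(P1) is the relative VC inequality ([4], Theorem 5.1), and (P2) is the uniform law of large numbers. For (P3), which is close to a bound in [12], condition on the inputs and normalize $\|g\|_\infty=1$. A VC-subgraph class with envelope $F$ has $\eta$-covering numbers at most $(C\|F\|_2/\eta)^C$ ([21], Theorem 2.6.7). By Dudley's bound and Gaussian concentration, the supremum over $\|g\|_2\le2^{-k}$ exceeds $(C+t)2^{-k}\sqrt{k+1}$ with probability at most $\exp(-t^2(k+1)/2)$. Summing over $k\ge0$ gives (P3).

Integrating (P1) over the levels $t\in(0,1)$, and using $p<2$, gives

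$$d_p(g)\le3\|g\|_p+o_p(n^{-1/2})\qquad(g\in\mathcal G).\tag{1}$$

The proofs use countably many $O_p$ and $o_p$ statements: those above, the definition of MLE, and a few added later. Call a sequence of samples with $n\to\infty$ *typical* if all of them hold along it with $O$ and $o$. For each $\eta>0$ there are events $\Omega_n$ of probability at least $1-\eta$ such that every sequence chosen from them is typical. To see this, write each $o_p(1)$ as a null sequence times $O_p(1)$, and let the $k$th bound fail with probability at most $\eta2^{-k}$ from some $n$ on.

Thus, to prove that a quantity is $o_p(1)$ or $O_p(1)$, it suffices to show that every typical sequence has a subsequence along which it is $o(1)$ or $O(1)$. We argue along such subsequences throughout. Constants $c,C>0$ may depend on the subsequence, and $n$ is large.

## 3 Maximum Likelihood along Vanishing Directions

In this regression model, a unit tangent vector in the sense of [8] has the form $\varepsilon g(x)$ with $\int g^2dQ=1$. It tends to zero in probability exactly when $\int|g|\,dQ\to0$. We need a quantitative form of this condition.

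A sequence of linear spaces contained in $\mathcal G$ is a *layer of scale* $B=B(n)\to\infty$ if all its elements satisfy

$$\|g\|_1\le B^{-c}\|g\|_2,\qquad\|g\|_\infty\le B^{C}\|g\|_2 .\tag{2}$$

A *layered space* is a sum $V=V_1+\dots+V_r$ of layers whose scales satisfy $\log B_{k+1}/\log B_k\to\infty$. The zero space is allowed.

**Theorem 1.** *Let $V$ be a layered space along a typical sequence. Let $P$ and $P_k$ be the empirical orthogonal projections onto $V$ and $V_k$. Then*

$$\|P_ke\|_2^2\le C\log B_k,\qquad\|Pe\|_2^2\le\sum_k\|P_ke\|_2^2+o(1).\tag{3}$$

*Moreover, uniformly over all functions $h$,*

$$\|Pe\|_p\le B_1^{-c},\qquad\|Ph\|_2\le B_1^{-c}\|h\|_\infty,\tag{4}$$

$$\max_{v\in V}\ell(h+v)=\ell(h)+\tfrac12\|Pe\|_2^2+O\big(B_1^{-c}(1+\|h\|_\infty^2)\big).\tag{5}$$

*Proof.* The first bound in (3) follows from (P3) and (2). For $g\in V_k$ and $g'\in V_l$ with $k<l$,

$$|\langle g,g'\rangle|\le\|g\|_\infty\|g'\|_1\le B_l^{-c}\|g\|_2\|g'\|_2.\tag{6}$$

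Write $Pe=\sum g_k$ with $g_k\in V_k$, and put $t_k=\|g_k\|_2$. The equation $\langle e-Pe,g_k\rangle=0$ gives

$$t_k\le C\sqrt{\log B_k}+\sum_{l\ne k}B_{\max(k,l)}^{-c}\,t_l .$$

Hence $\tau=\max_kt_k/\sqrt{\log B_k}$ satisfies $\tau\le C+o(1)\tau$, and is bounded. By (6), the cross terms $\langle g_k,g_l\rangle$ tend to zero. So $\frac12\|Pe\|_2^2=\ell(Pe)=\sum\ell(g_k)+o(1)$, which gives (3).

Hölder's inequality gives $\|g_k\|_p\le B_k^{-c(2/p-1)}t_k$, and the first part of (4) follows. By (2) and (6), $\|g\|_1\le B_1^{-c}\|g\|_2$ on all of $V$. The second part then follows from $\|Ph\|_2^2\le\|Ph\|_1\|h\|_\infty$. Finally, for $v\in V$,

$$\ell(h+v)=\ell(h)+\tfrac12\|P(e-h)\|_2^2-\tfrac12\|v-P(e-h)\|_2^2.\tag{7}$$

Expanding the middle term and using (4) gives (5). $\square$

**Remark.** A layer can earn a diverging likelihood, up to order $\log B$, while the $L^p$ norm of its fit is a negative power of $B$. For this reason the error in (5) tends to zero.

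## 4 The Space Spanned by Hidden Units

We show that steep units give a layered space, however they cancel. The tool is the following lemma. Part (a) is a variant of Nazarov's estimate for logarithmic derivatives ([17]), and part (b) is of the type studied in [6].

**Lemma 1.** *Let $g=\sum_jR_j\exp q_j\not\equiv0$, where $R_j,q_j$ are real polynomials in one variable. Suppose the number of terms and the degrees are bounded.*

*(a) For $t>0$, the set $\{z\in\mathbb R:\min_j|g'/g-q_j'|>t\}$ has length at most $C/t$.*

*(b) If the coefficients of the $q_j'$ are bounded, then for fixed $0<r<R$,*
$$\sup_{z\in\mathbb C,\,|z|\le R}|g|\le C\sup_{[0,r]}|g| .$$

*The constants depend only on the stated bounds and on $r,R$.*

*Proof.* We use induction on the number of nonzero terms. The operation $g\mapsto g_i=R_ig'-(R_i'+q_i'R_i)g$ removes the $i$th term. It changes each other coefficient by

$$R_j\mapsto R_iR_j'-R_i'R_j+(q_j'-q_i')R_iR_j.\tag{8}$$

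(a) Consider the points where $M=\min_j|g'/g-q_j'|$ exceeds $t$ and is attained at $i$. Outside length $C/t$ we have $|R_i'/R_i|\le t/4$. Then $\kappa=g'/g-q_i'-R_i'/R_i$ satisfies $3M/4\le|\kappa|\le5M/4$. If there is only one term, $\kappa\equiv0$ and no such point remains.

The set $\{|\kappa|\ge3t/4\}$ splits into boundedly many intervals on which $1/\kappa$ is monotone. The integral of $|(1/\kappa)'|$ over this set is therefore at most $C/t$. After removing another set of length $C/t$, we have $|\kappa'/\kappa|\le|\kappa|/4$. Since $g_i=R_i\kappa g$, the remaining points satisfy $|g_i'/g_i-g'/g|\le9M/16$. Hence $\min_{j\ne i}|g_i'/g_i-q_j'|>7t/16$ there, and the induction applies.

(b) We first prove the inequality with the disc $|z|\le r$ in place of $[0,r]$. Normalize $q_j(0)=0$, divide by $\exp q_1$, and assume $|g|\le1$ on this disc. Let $\tilde R$ be $R_1$ scaled so that its largest coefficient has modulus one.

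The function $\tilde R^2(g/\tilde R)'$ has fewer terms. It is bounded on $|z|\le r/2$ by Cauchy's estimate, and hence on $|z|\le R+1$ by induction. Choose a circle with radius in $[R,R+1]$, and a radial segment joining it to $|z|=r$, both at distance at least $c$ from the roots of $\tilde R$. On them $|\tilde R|\ge c$. Integration bounds $g$ on the circle, and the maximum principle bounds it inside.

Consequently the functions with $\sup_{|z|\le R}|g|=1$ form a normal family on a larger disc. No limit of them vanishes on $[0,r]$, which proves (b). $\square$

We often use the following observation.

**(O)** If $u$ ranges over a definable family of piecewise smooth functions, the set where $|u'/u|\ge\Lambda$ and $t\le|u|\le Ct$ has length $O(1/\Lambda)$, uniformly in $t>0$.

Indeed, the set consists of boundedly many intervals, each of length at most $(\log C)/\Lambda$.

For an MLP unit, let $\sigma=\pm1$ be the sign of $a^Tx+\gamma$, and put $s^*=s-\sigma$. For an RBF unit put $s^*=s$.

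**Lemma 2.** *(a) Every $g\in\mathcal F_{2H}(A)$ satisfies $\|\nabla g\|_{\mathcal X}\le CA\|g\|_{\mathcal X}$. Hence $Q\{|g|\ge\|g\|_{\mathcal X}/2\}\ge cA^{-d}$.*

*(b) If $g=\sum_{j\le H}b_js_j^*$ and every steepness is at least $A$, then $Q\{t\le|g|\le2t\}\le CA^{-1/2}$ for all $t>0$.*

*Proof.* (a) Each $x\in\mathcal X$ has a cone of unit directions $v$, of fixed aperture, with $x+[0,c]v\subset\mathcal X$. Restrict $g$ to $z\mapsto x+zv/A$. For RBF, Lemma 1(b) and Cauchy's estimate bound the derivative at zero by $C\|g\|_{\mathcal X}$.

For MLP the units become $\tanh(\alpha_jz+\beta_j)$ with $|\alpha_j|\le1$. Apply the same argument to the exponential sum $gD$, where

$$D(z)=\prod_j\frac{\cosh(\alpha_jz+\beta_j)}{\cosh\beta_j}.\tag{9}$$

Here $D(0)=1$, and $D$ is locally bounded on $\mathbb C$, uniformly in the parameters.

(b) We may take $A$ large. For RBF write $a_j=\lambda_j\mu_j$. Choose a unit vector $v$ with $|a_j^Tv|\ge c|a_j|$ for all $j$. By Fubini's theorem it suffices to work on chords of $\mathcal X$ parallel to $v$.

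For RBF, the exponents have derivatives $q_j'=2a_j^Tv-2\lambda_jx^Tv$. If $\lambda_j$ is at most a small multiple of $A(w_j)$, then $|q_j'|\ge cA$ on the chord. Otherwise $|q_j''|\ge cA$. In both cases $|q_j'|\ge2\sqrt A$ outside length $CA^{-1/2}$. Apply Lemma 1(a) with $t=\sqrt A$, and then (O).

For MLP, cut the line at the zeros of the $a_j^Tx+\gamma_j$. On each piece $s_j^*=\mp2y_j/(1+y_j)$, where $y_j=\exp(-2|a_j^Tx+\gamma_j|)$ is an exponential whose rate has modulus at least $cA$. Write $g=g_++g_-$ according to the signs of the rates.

The function $g_+$ is an exponential sum with all rates at least $cA$, divided by a product of factors $1+y_j$. The logarithmic derivative of $1+y_j$ is at most the reciprocal of the distance to the $j$th cut. By Lemma 1(a), $g_+'/g_+\ge cA$ outside length $C/A$, unless $g_+\equiv0$. Likewise $g_-'/g_-\le-cA$.

By (O), $|g_+/g_-|\in[1/2,2]$ only on length $C/A$. Elsewhere, $t\le|g|\le2t$ forces the larger of $|g_\pm|$ into $[2t/3,4t]$, and (O) applies again. $\square$

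Two consequences follow from (P1). First, Lemma 2(a) gives

$$\|g\|_{\mathcal X}\le CA^{d/2}\|g\|_2\qquad(g\in\mathcal F_{2H}(A),\ \log A=o(\log n)).\tag{10}$$

Second, if $g\in\mathcal G$, $B\to\infty$ and $B\le n$, then

$$\sup_{t>0}Q\{t\le|g|\le2t\}\le CB^{-c}\quad\Longrightarrow\quad\|g\|_1\le B^{-c'}\|g\|_2.\tag{11}$$

To see (11), normalize $\|g\|_2=1$. Values of $|g|$ outside $[1/B,B]$ contribute at most $2/B$ to $\|g\|_1$. The other values have empirical probability at most $CB^{-\min(c,1/2)}\log B$, and the Cauchy–Schwarz inequality applies.

**Theorem 2.** *Let $s_1,\dots,s_H$ be arbitrary units depending on $n$, along a typical sequence. After passing to a subsequence, let $I$ index the units of bounded steepness, with the other steepnesses tending to infinity. There are a layered space $V$ and an index set $S$, disjoint from $I$, with the following properties.*

*(a) $\operatorname{span}\{1,s_1,\dots,s_H\}=\operatorname{span}\{1,s_j:j\in I\cup S\}+V$.*

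*(b) For fixed $A$, every $g=g_0+\sum_{j\in S}b_js_j$ with $g_0\in\mathcal F_{2H}(A)$ satisfies $\|g_0\|_{\mathcal X}+\sum|b_j|\le C\|g\|_2$.*

*(c) For RBF, $S$ is empty and $V=\operatorname{span}\{s_j:j\notin I\}$.*

*(d) For MLP, the zero hyperplanes of the units in $S$ converge to distinct hyperplanes meeting the interior of $\mathcal X$. There is $S_1\subset S$ such that $V\subset\operatorname{span}\{1,s_j:j\notin I\cup S_1\}$ and $2|S\setminus S_1|\le H-|I|$.*

*Proof.* Write $A_j=A(w_j)$. For RBF, group the units outside $I$ by the order of magnitude of $\log\min(A_j,n)$. Let the scale $B$ of a group be $\min(A_j,n)$ for one of its members. The span of the group satisfies the first part of (2), by Lemma 2(b) and (11). It satisfies the second by (10) if $\log B=o(\log n)$, and by $\|g\|_\infty\le\sqrt n\|g\|_2$ if $\log B\asymp\log n$. Part (b) is (10).

For MLP, put $s_0=\sigma_0=1$ and $A_0=\infty$. For $0\le i,j\le H$ define

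$$\rho_{ij}=\min_\pm Q(\sigma_i\ne\pm\sigma_j),\qquad A_{ij}=\min(A_i,A_j,1/\rho_{ij},n).$$

Then $A_{ik}\ge\frac12\min(A_{ij},A_{jk})$. Along a subsequence there are diverging scales $B_1,\dots,B_r=n$, with $\log B_{k+1}/\log B_k\to\infty$, such that each $A_{ij}$ is bounded (rank $0$) or satisfies $\log A_{ij}\asymp\log B_k$ (rank $k$).

For $1\le k\le r+1$, write $i\sim_kj$ if $i=j$ or $A_{ij}$ has rank at least $k$. These equivalence relations become finer as $k$ increases. Let $\pi_k(j)$ be the least index in the class of $j$. Put

$$E_k=\operatorname{span}\{s_j:\pi_{k+1}(j)=j\},\qquad V_k=\operatorname{span}\{s_j\mp s_{\pi_k(j)}:\pi_{k+1}(j)=j\ne\pi_k(j)\},$$

with the signs that attain $\rho_{j,\pi_k(j)}$. Then $E_k=E_{k-1}+V_k$, and $E_r$ is the whole span.

Let $V=\sum V_k$. Let $S$ consist of the indices $j\notin I\cup\{0\}$ with $\pi_1(j)=j$, and $S_1$ of those whose $\sim_1$-class is a singleton. This gives (a) and (d), because $\rho_{ij}$ is bounded away from zero for distinct $i,j\in S\cup\{0\}$.

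The units occurring in $V_k$ have steepness at least $B_k^c$. Their signs cancel outside a set of probability at most $HB_k^{-c}$. So Lemma 2(b) and (11) give the first part of (2). The second part is trivial for $k=r$. It remains to bound the functions in $E_k$ for $0\le k<r$.

Put $A=B_k^C$, or take $A$ to be a large constant if $k=0$. A function in $E_k$ has the form $g=g_0+\sum_{j\in S'}b_js_j$ with $g_0\in\mathcal F_{2H}(A)$. Here $A_j/A^2\to\infty$ for $j\in S'$, and $\rho_{ij}\ge1/A$ for distinct $i,j\in S'\cup\{0\}$. Let $M=\|g_0\|_{\mathcal X}+\sum|b_j|$. For every function of this form we claim

$$Q\{|g|\ge cM\}\ge cA^{-2d}.\tag{12}$$

With (P1), this gives the second part of (2), and also (b) when $k=0$.

If $\sum|b_j|\le\|g_0\|_{\mathcal X}/4$, then (12) follows from Lemma 2(a). Otherwise some $|b_i|\ge cM$. Since $\rho_{i0}\ge1/A$, hyperplane $i$ cuts $\mathcal X$ into two convex sets, each containing a ball of radius $c/A$. By convexity, $\mathcal X$ contains such a ball centered on the hyperplane. Let $\Delta$ be its section by the hyperplane.

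Let $u_j$ be the signed distance to hyperplane $j$. If $|u_j|\le\eta$ on $\Delta$ and $\eta A$ is small, then $u_j=\pm u_i+O(\eta A)$ on $\mathcal X$, so that $\rho_{ij}\le C\eta A$. Therefore $\sup_\Delta|u_j|\ge cA^{-2}$ for $j\in S'\setminus\{i\}$. The modulus of an affine function is at least a fixed multiple of its supremum on $\Delta$, except on a fraction $1/(2H)$ of the concentric disc of half the radius. So some point of that disc has all these $|u_j|\ge cA^{-2}$.

Take a ball of radius $c_1A^{-2}$ about this point, with $c_1$ small. On it, $g_0$ oscillates by at most $|b_i|/4$ by Lemma 2(a), and $\sum_{j\ne i}b_js_j$ oscillates by $o(M)$. The unit $s_i$ equals $1+o(1)$ on one cap of probability at least $cA^{-2d}$, and $-1+o(1)$ on another. Hence $|g|\ge|b_i|/2$ throughout one of the caps. This proves (12). $\square$

## 5 Generalization of Redundant Networks

Suppose the true function $f=\varphi_0$ is a network with $K$ units, $0\le K\le H$. We write it in reduced form. The output weights are nonzero and the $w_k^0$ are distinct. For MLP, the $w_k^0$ are distinct up to sign and $a_k^0\ne0$.

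Let $T$ be the span of the derivatives of the $K$-unit network with respect to all its parameters at $\varphi_0$. These derivatives are linearly independent. For MLP this is the theorem of [7]. For RBF it holds because exponentials of polynomials with nonconstant differences are independent over the polynomials. With $\Pi_T$ the empirical projection, put

$$\tilde\varphi=\varphi_0+\Pi_T\varepsilon .$$

This is the usual linear expansion of an efficient estimator in the model of the true size.

**Theorem 3.** *Under the assumptions of Section 2, let $f=\varphi_0$ and $1\le p<2$, and let $\hat\varphi$ be any MLE in $\mathcal F_H$.*

*(a) For RBF with any $H\ge K$, and for MLP with $K\le H\le K+1$,*
$$d_p(\hat\varphi-\tilde\varphi)=o_p(n^{-1/2}).$$
*In particular, if $G$ is a standard Gaussian vector of $T\subset L^2(Q)$, then*
$$n^{p/2}\int\min(|\hat\varphi-\varphi_0|,1)^p\,dQ\ \longrightarrow\ \int|G|^p\,dQ\quad\text{in law.}$$

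*(b) For MLP with any $H\ge K$, $d_p(\hat\varphi-\varphi_0)=O_p(n^{-1/2})$. There are at most $\lfloor(H-K)/2\rfloor$ data-dependent half-spaces such that, with $\hat T$ spanned by $T$ and their indicators,*
$$d_p(\hat\varphi-\varphi_0-\Pi_{\hat T}\varepsilon)=o_p(n^{-1/2}).$$

*(c) In both models, $\sqrt n\,\|\hat\varphi-\varphi_0\|_2=(2\sup_{\mathcal F_H}L_n)^{1/2}+o_p(1)$. This tends to infinity in probability if $H>K$.*

**Remark.** By (c), the rate $n^{-1/2}$ fails for $d_2$. The overfitting is real, but it is concentrated on a vanishing part of the input space.

We first show that the true units cannot be imitated by cancellation.

**Lemma 3.** *If $A$ is fixed and $\varphi_n\in\mathcal F_J(A)$ converges uniformly to $\varphi_0$, then $J\ge K$. If $J=K$, then, after permutations and sign changes, the parameter error is $O(\|\varphi_n-\varphi_0\|_{\mathcal X})$.*

*Proof.* Along a subsequence, each $(\lambda,\lambda\mu)$ converges, or each $(a,\gamma)$ converges in $\mathbb R^d\times[-\infty,\infty]$. It suffices to show that every true unit is one of these limits, up to sign. For $J=K$, linear independence of the derivatives then gives convergence of the output weights and the stated bound.

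Suppose true unit 1 is not a limit. Restrict to a generic line through the interior of $\mathcal X$. On it this remains so, and the true units remain distinct and nonconstant.

For RBF, Lemma 1(b) gives $\varphi_n-\varphi_0\to0$ locally uniformly on $\mathbb C$. Remove all terms except true unit 1 by the operation in Lemma 1, each time scaling $R_i$ to have norm one. The result still tends to zero. Along a subsequence the scaled $R_i$ converge. The remaining coefficient then has a nonzero limit, since the last term of (8) has the highest degree. This is a contradiction.

For MLP, write the units as $\tanh(\alpha_jz+\beta_j)$ with $\alpha_j\ge0$. By Lemma 1(b), $(\varphi_n-\varphi_0)D\to0$ locally uniformly, and the denominator $D$ of (9) has a nonzero limit. So the sum of the residues near any limiting pole tends to zero.

The poles of units with $\alpha_j\to0$ or $|\beta_j|\to\infty$ go to infinity. Group the other units of $\varphi_n-\varphi_0$ by their limit $(\alpha,\beta)$. A group has the same total residue $\sum b_j/\alpha_j$ near each of its poles. Its pole $(i\pi/2-\beta)/\alpha$ is shared only with groups of larger $\alpha$. Descending induction on $\alpha$ shows that every total residue tends to zero. But true unit 1 forms a group by itself, with a fixed nonzero residue. $\square$

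*Proof of Theorem 3.* **Step 1: a free unit can earn any amount.** This is the argument of [13] and [8]. Take a fixed sequence of units with steepness tending to infinity, with $\sigma=-1$ on $\mathcal X$ in the MLP case. Normalize their $s^*$ in $L^2(Q)$ to obtain $v_l\in\mathcal F_1$. By Lemma 2(b), $v_l\to0$ in probability, and hence weakly in $L^2(Q)$.

As $n\to\infty$, the $\langle e,v_l\rangle$ converge jointly to standard normal variables, arbitrarily many of which are almost uncorrelated. So for each integer $M$, the first $l$ with $\langle e,v_l\rangle\ge M$ is $O_p(1)$. We add these statements to the definition of a typical sequence. For that $l$ we have $\ell(v_l)\ge M-1$. In particular, $\sup L_n\to\infty$ if $H>K$.

**Step 2: the true units are present.** Apply Theorem 2 to the units of $\hat\varphi$, with $S_1$ empty for RBF. Write

$$\sqrt n(\hat\varphi-\varphi_0)=\hat h+\hat v,\qquad\hat h=\sqrt n(\hat u-\varphi_0)+\sum_{j\in S}b_js_j,$$

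where $\hat v\in V$ and $\hat u$ is a network with the units in $I$. Put $\xi=\|\hat h\|_2$ and $\Gamma=\frac12\|Pe\|_2^2=O(\log n)$. By Theorem 2(b), (P3) and (5),

$$\ell(\hat h)\le C\xi-\xi^2/2,\qquad L_n(\hat\varphi)\le\ell(\hat h)+\Gamma+o(1+\xi^2).\tag{13}$$

Since $L_n(\hat\varphi)\ge-o(1)$, we get $\xi^2=O(\log n)$. So $\hat u\to\varphi_0$ uniformly, and Lemma 3 gives $|I|\ge K$.

**Step 3: no other unit is free.** Let $\varphi_n$ satisfy $\varphi_n+V\subset\mathcal F_H$, with $h_n=\sqrt n(\varphi_n-\varphi_0)$ uniformly bounded. By (5), $L_n(\hat\varphi)\ge\ell(h_n)+\Gamma-o(1)$. The diverging term $\Gamma$ cancels against (13), leaving

$$\ell(h_n)\le\ell(\hat h)+o(1+\xi^2).\tag{14}$$

The inclusion holds for every network with at most $|I|+|S_1|$ units. Taking $h_n=0$ shows that $\xi$ is bounded. If $|I|+|S_1|>K$, we may take $h_n=v_l$ from Step 1. Then $M-1\le C$ for every $M$, which is impossible. Hence

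$$|I|=K,\qquad S_1=\emptyset,\qquad|S|\le\lfloor(H-K)/2\rfloor .$$

**Step 4: the remaining problem is linear.** Let $\hat T=T+\operatorname{span}\{\sigma_j:j\in S\}$. The functions in $T$ are continuous, and the limiting $\sigma_j$ jump across distinct hyperplanes. By (P2), the empirical Gram matrix has a nonsingular limit. By (P3), $h^*=\Pi_{\hat T}e$ has bounded coefficients.

We have $\|s_j-\sigma_j\|_2\to0$ for $j\in S$. By Theorem 2(b), Lemma 3 and Taylor's formula, there is a uniformly bounded $\bar h\in\hat T$ with $\|\hat h-\bar h\|_2\to0$. Conversely, perturb the true parameters by $O(n^{-1/2})$ and add multiples of the $s_j$, $j\in S$. This gives an $h_n$ allowed in (14) with $\|h_n-h^*\|_2\to0$.

By (P3), both approximations change $\ell$ by $o(1)$. Therefore

$$\tfrac12\|\bar h-h^*\|_2^2=\ell(h^*)-\ell(\bar h)\le o(1).$$

Since $\hat\varphi+V\subset\mathcal F_H$, (7) gives $\|\hat v-P(e-\hat h)\|_2\to0$. With (4) we conclude that

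$$\big\|\sqrt n(\hat\varphi-\varphi_0)-h^*-Pe\big\|_2\to0,\qquad\|Pe\|_p\to0.$$

Now (1) gives (b) and the first part of (a), since $S$ is empty in case (a). The limit law follows from the central limit theorem for $\Pi_Te$. Finally, $\langle h^*,Pe\rangle\to0$ and $2\sup L_n=\|h^*\|_2^2+\|Pe\|_2^2+o(1)$, which gives (c). $\square$

## 6 Implicit Regularization

A bound on the weights is the usual remedy for overfitting. It destroys the equivalence in Theorem 3(a).

**Proposition 1.** *Let $f=\varphi_0$ and $H>K$, and fix $A>1$ exceeding the true steepnesses. In either model, let $\hat\varphi_A$ maximize $L_n$ over $\mathcal F_H(A)$ up to $o_p(1)$. Then $d_p(\hat\varphi_A-\tilde\varphi)$ is not $o_p(n^{-1/2})$.*

*Proof.* The function $\tilde\varphi$ is uniformly within $O_p(1/n)$ of a member of $\mathcal F_K(A)$. If the distance were $o_p(n^{-1/2})$, Lemma 2(a) would give $\|\hat\varphi_A-\tilde\varphi\|_{\mathcal X}=o_p(n^{-1/2})$. By (P3), $L_n(\hat\varphi_A)=\frac12\|\Pi_Te\|_2^2+o_p(1)$. But fitting one further fixed unit outside $T$ raises the likelihood by an amount that converges in law to $\chi_1^2/2$. $\square$

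We now allow almost redundant units, a case raised in [8]. The target may depend on $n$, and need not have a well-defined number of significant units.

Fix any sequence $A_n\to\infty$ with $\log A_n=o(\log n)$. Let $\hat u$ be obtained from $\hat\varphi$ by deleting the units steeper than $A_n$, without refitting. Let $\hat J$ be the number of units that remain.

**Theorem 4.** *Consider RBF networks on $\mathcal X=[0,1]^d$, under the assumptions of Section 2. Suppose the targets $f=f_n$ satisfy $\|f_n-\varphi_n^0\|_{\mathcal X}=O(\sqrt{\log n/n})$ for some $\varphi_n^0\in\mathcal F_H(A)$, with $A$ fixed. For every MLE in $\mathcal F_H$, the steepnesses of $\hat u$ are $O_p(1)$, and*

$$d_p(\hat\varphi-\hat u)=o_p(n^{-1/2}),\tag{15}$$

$$L_n(\hat u)=\sup_{\mathcal F_{\hat J}(A_n)}L_n-o_p(1),\tag{16}$$

$$L_n(\hat u)-\hat J\log n=\max_{0\le J\le H}\Big\{\sup_{\mathcal F_J(A_n)}L_n-J\log n\Big\}-o_p(\log n).\tag{17}$$

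Thus MLE chooses a size by penalized likelihood, and then fits a network of that size. The proof needs a sharp bound on what $m$ units can earn from the noise. We derive it from a mean value inequality, related to those of Borwein and Erdélyi for exponential sums ([3]).

**Lemma 4.** *Let $g=\sum_{j\le H}b_j\exp q_j$, where the $q_j$ are real quadratics with $|q_j''|\le|q_j'(0)|/4$. Then $|g|\ge c|g(0)|$ on a subset of $[-1,1]$ of length at least $1/2$, where $c$ depends only on $H$.*

*Proof.* It suffices to find such a $c$ along a subsequence of any given sequence. Put the terms with bounded $q_j'(0)$ into one group. Group the others by the sign and order of magnitude of $q_j'(0)$. Write $g=\sum g_k$ for the sum over groups, omitting any that vanish identically.

In a positive group, $\Lambda\le q_j'\le C\Lambda$ on $[-2,2]$ for some $\Lambda\to\infty$. By Lemma 1(a), $\Lambda/2\le g_k'/g_k\le2C\Lambda$ there, outside boundedly many exceptional intervals of total length $O(1/\Lambda)$. Negative groups are symmetric. In the bounded group, $|g_k'/g_k|\le C+t$ outside length $C/t$.

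By (O), the ratio of the moduli of two groups lies in $[1/(2H),2H]$ only on length $o(1)$. Hence $|g|\ge\frac12\max_k|g_k|$ outside length $o(1)$. Choose $k$ with $|g_k(0)|\ge|g(0)|/H$. It remains to show that $|g_k|\ge c|g_k(0)|$ on length $3/4$.

For the bounded group, this follows from the normal family argument in Lemma 1(b). For a positive group, put $M(z)=\sup_{[z-1/\Lambda,z]}|g_k|$. By Lemma 1(b), rescaled, $M$ changes by a bounded factor over any distance $O(1/\Lambda)$.

Call $z$ good if $[z-1/\Lambda,z]$ misses the exceptional intervals. On intervals of good points, $M=|g_k|$ is increasing. The other points of $[0,1]$ form boundedly many intervals of length $O(1/\Lambda)$. So $|g_k|\ge cM(0)\ge c|g_k(0)|$ at all good points of $[0,1]$. A negative group is treated by reflection. $\square$

**Lemma 5.** *Let $\mathcal X=[0,1]^d$ and $1\le m\le H$. Uniformly over spaces $W$ spanned by $m$ RBF units, $\frac12\|\Pi_We\|_2^2\le(m+o_p(1))\log n$.*

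*Proof.* Let $\bar\mu_j$ be the point of the cube nearest to the center $\mu_j$. Let $Z$ be the set of points $z$ such that, for some $j$, every coordinate $z_i$ lies in $\{0,1,\bar\mu_{ji}\}$. Let $\rho(x)$ be the distance from $x$ to $Z$ in the maximum norm. Put

$$\delta_i(x)=\min(\rho(x),x_i,1-x_i),\qquad\beta(x)=\prod_i\delta_i(x),\qquad\omega(x)=\frac1{1+n\beta(x)}.$$

Fix $x$ with $\beta(x)>0$. For each $j$, the definition of $Z$ gives a coordinate $i$ with $\delta_i=\rho$ and $|x_i-\mu_{ji}|\ge\rho$. Let $v$ be uniform on $\prod[-\delta_i,\delta_i]$. With probability at least $1/2$, $|(x-\mu_j)^Tv|\ge c\rho^2$ for all $j$.

Since $|v|^2\le d\rho^2$, Lemma 4 then applies to $t\mapsto g(x+c_1tv)$ for $g\in W$ and a small constant $c_1$. For $t$ uniform on $[-1,1]$, we thus have $|g(x+c_1tv)|\ge c|g(x)|$ with probability at least $1/8$. Discarding $|t|<1/16$ gives

$$Q\{|g|\ge c|g(x)|\}\ge c\beta(x).$$

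Use (P1) when $n\beta(X_k)\ge C\log n$, and the trivial bound otherwise. This yields

$$g(X_k)^2\le C\log n\;\omega(X_k)\sum_lg(X_l)^2\qquad(g\in W,\ 1\le k\le n).\tag{18}$$

Rounding the $\bar\mu_j$ to a grid of mesh $n^{-1/d}$ changes $\omega$ by a bounded factor. So only $Cn^m$ functions $\omega$ are needed. Also $\delta_i(x)$ is at least the distance from $x_i$ to $\{0,1,\bar\mu_{1i},\dots,\bar\mu_{mi}\}$. Therefore

$$n\int\omega\,dQ\le C\int\prod_i\min(n,1/\delta_i)\,dx\le C(\log n)^d.$$

By Bernstein's inequality, $\sum_k\omega(X_k)\le C(\log n)^d$ for all these $\omega$, with probability tending to one.

Condition on the inputs and normalize $\sum g(X_k)^2=1$. By (18), the functions belonging to one $\omega$ form a VC-subgraph class whose envelope has Euclidean norm at most $(\log n)^C$. Dudley's bound gives $E\sup|\sum\varepsilon_kg(X_k)|\le C\sqrt{\log\log n}$ for each class. Gaussian concentration and a union bound over the $Cn^m$ classes give an overall supremum of at most $\sqrt{2m\log n}+O_p(\sqrt{\log\log n})$. $\square$

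*Proof of Theorem 4.* Add the following to the definition of a typical sequence:

- the conclusion of Lemma 5;
- the bound $\langle e,\sqrt n(f_n-\varphi_n^0)\rangle=O_p(\sqrt{\log n})$;
- the inputs are distinct, and for each fixed $k$ the $k$th largest $\varepsilon_i^2/2$ is $(1+o_p(1))\log n$.

Suppose $\varphi\in\mathcal F_J$ satisfies $n\|\varphi-f_n\|_2^2=O(\log n)$. Among the $k$ largest noise values, one has $(\varphi-f_n)^2(X_i)\le C\log n/k$. A sufficiently narrow unit removes the residual there, with negligible effect on the others. Since $k$ is arbitrary, the gain is $(1-o(1))\log n$. The hypothesis on $\varphi$ is preserved, so repetition gives

$$\sup_{\mathcal F_H}L_n\ge L_n(\varphi)+(H-J-o(1))\log n.\tag{19}$$

Apply Theorem 2 to $\hat\varphi$. Write $\hat\varphi=u+\hat v/\sqrt n$, where $u$ consists of the constant and the units in $I$. Put $\hat h=\sqrt n(u-f_n)$ and $\xi=\sqrt n\|u-\varphi_n^0\|_2$. By (10), $\|\hat h\|_{\mathcal X}\le C(\xi+\sqrt{\log n})$. By (P3) and Theorem 1,

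$$-C\log n\le L_n(\varphi_n^0)-o(1)\le L_n(\hat\varphi)\le C\log n-\xi^2/8.$$

Hence $\|\hat h\|_{\mathcal X}=O(\sqrt{\log n})$ and $L_n(u)=O(\log n)$.

Let $m$ be the number of units in the layer with $\log B\asymp\log n$, with $m=0$ if there is no such layer. By (3), the other layers earn $o(\log n)$. So (5) and Lemma 5 give

$$L_n(\hat\varphi)\le L_n(u)+(m+o(1))\log n.\tag{20}$$

Comparison with (19) for $\varphi=u$ forces $m=H-|I|$. Every unit outside $I$ therefore has steepness at least $n^c$. It follows that $u=\hat u$ and $|I|=\hat J$, and we may take $B_1\ge n^c$ in Theorem 1. Now (7) and (4) give $\|\hat v\|_p\to0$, and (1) gives (15).

For (16) and (17), it suffices to consider competitors $\varphi\in\mathcal F_J(A_n)$ with $L_n(\varphi)\ge-C\log n$. By (P3), these satisfy $n\|\varphi-f_n\|_2^2=O(\log n)$. So (19) and (20) give (17). By (10), they also satisfy $\sqrt n\|\varphi-f_n\|_{\mathcal X}\le n^{o(1)}$, so the error in (5) is $o(1)$. If $J=\hat J$, then $\varphi+V\subset\mathcal F_H$. Applying (5) to both $\varphi$ and $\hat u$ gives (16). $\square$

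Theorem 4 gives the exact strength at which a weak unit is learned.

**Corollary 1.** *For RBF networks on the cube with $H\ge K+1$, let $f_n=\varphi_0+t\sqrt{\log n/n}\,s$, where $t\ne0$ and $s\notin T$ is a fixed unit. Let $s^\perp$ be the component of $s$ orthogonal to $T$ in $L^2(Q)$, and put $\tau=\frac12t^2\int(s^\perp)^2dQ$.*

*(a) If $\tau<1$, then $\mathrm{Prob}(\hat J=K)\to1$ and $d_p\big(\hat\varphi-f_n+t\sqrt{\log n/n}\,s^\perp\big)=o_p(\sqrt{\log n/n})$.*

*(b) If $\tau>1$, then $\mathrm{Prob}(\hat J=K+1)\to1$ and $d_p(\hat\varphi-f_n)=O_p(n^{-1/2})$.*

*Proof.* The preceding proof gives $\|\hat u-\varphi_0\|_{\mathcal X}=O(\sqrt{\log n/n})$. So $\hat J\ge K$ by Lemma 3.

The $K$-unit networks whose parameters are within $O(\sqrt{\log n/n})$ of the true ones have the form $\varphi_0+\sqrt{\log n/n}\,g+O(\log n/n)$, with $g\in T$ bounded. For them,

$$L_n=-\tfrac12\log n\int(g-ts)^2dQ+o(\log n).$$

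The best value is $-(\tau+o(1))\log n$, reached at $g=t(s-s^\perp)$. If $\hat J=K$, then Lemma 3, (16) and (15) give the expansion in (a).

If $\hat J>K$, then (16) gives $L_n(\hat u)\ge L_n(f_n)-o(1)=-o(1)$. By (10) and (P3), $\|\hat u-f_n\|_{\mathcal X}=O(n^{-1/2})$ and $L_n(\hat u)=O(1)$. With (15), this gives the rate in (b).

Finally, (17) excludes $\hat J>K+1$. It excludes $\hat J=K+1$ if $\tau<1$, and $\hat J=K$ if $\tau>1$. $\square$

## 7 Discussion

The condition that makes the likelihood ratio diverge in [8] also makes MLE prune the network. In the setting of Theorem 4, a unit is spent on the signal only if it earns at least about $\log n$ there, which is what it could earn from the noise.

Corollary 1 shows the price. Real units below the threshold are discarded, so the rate $n^{-1/2}$ is not uniform in the target. This is the familiar behavior of estimators that match an oracle ([14]). It is also related to the loss of local power of likelihood ratio tests in mixtures with unbounded parameters ([2]).

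Fits made of a smooth part and spikes are known from benign overfitting, where the kernel or activation is designed to produce them ([10]). Surplus mixture components are known to be emptied under suitable priors ([18]). In Theorems 3 and 4, the separation and the pruning come from maximum likelihood alone.

Several questions remain. The results concern the global maximizer for fixed $H$, and a gradient method may stop at a different solution. We have not determined the squared error at a new input. For perceptrons with $H\ge K+2$, we have bounded the number of step functions, but have not shown that they must occur or found the law of their positions.
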